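# Minimax Robustness Guarantees for Density Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately density clusters can be recovered when an adversary corrupts an $E$-fraction of the sample. For $\alpha$-Hölder densities on $\mathbb R^D$ with curvature exponent $\beta$, Jiang, Jang and Nachum bounded the Hausdorff error of Robust DBSCAN by $O(E^{\alpha/(\alpha\beta+D\beta)})$. We show that the minimax rate is $E^{\alpha/(\alpha\beta+(D-1)\beta+\alpha)}$, which is polynomially smaller unless $\alpha=\beta=1$. Our upper and lower bounds on the contamination error differ by an absolute factor in every dimension. The upper bound is attained by a polynomial-time procedure that tolerates both insertions and deletions and needs no knowledge of the smoothness or curvature.

## 1 INTRODUCTION

Density clustering takes the clusters of a density $f$ to be the connected components of a level-set $\{f\ge\lambda\}$ [8]. DBSCAN [7] estimates them by keeping the sample points that have many neighbors and linking those that are close together. Its accuracy on clean data has been studied in detail [9, 20].

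Jiang, Jang and Nachum [10] asked what can be guaranteed when an adversary adds $En$ points to a sample of size $n$. Their main result (Corollary 1 of [10]) is that a suitably tuned variant, Robust DBSCAN, recovers each cluster with Hausdorff error $O(E^{1/\gamma_0})$ as $n\to\infty$, where
$$\gamma_0:=\beta+D\beta/\alpha .$$
To our knowledge this is the best bound available for the problem, and no lower bound has been published.

The exponent has a simple reading. To create a core-point at distance $r$ from the clusters, the adversary must raise the density by $r^\beta$ on a ball of radius $r^{\beta/\alpha}$. This costs mass $r^{\gamma_0}$.

Our starting point is that a true cluster point is supported by much more mass than this. Under the same assumptions, a ridge of high density must lead away from it. A ridge of length $r$, height $r^\beta$ and width $r^{\beta/\alpha}$ has mass of order $r^\gamma$, where
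$$\gamma:=1+\beta+(D-1)\beta/\alpha=\gamma_0-(\beta/\alpha-1).$$
We give a procedure, *Excess DBSCAN*, that adds up this evidence without having to locate the ridge.

Our main guarantee (Theorem 3) is that Excess DBSCAN finds the correct number of clusters and recovers each with error at most $3(E/K)^{1/\gamma}$ plus a sampling term, for an explicit constant $K$. The sampling term has the rate obtained in [10] for clean data. The guarantee holds in finite samples, and the adversary may delete points as well as add them.

We then show that no estimator has worst-case error below $\frac17(E/K)^{1/\gamma}$, even against insertions alone (Theorem 4). We also show that the gain requires a new procedure. For $D\ge2$ and $\beta>\alpha$, Robust DBSCAN can be forced to err by order $E^{1/\gamma_0}$ for every neighbor threshold and every bandwidth below a fixed constant (Theorem 5). Finally, either $E$ or the regularity parameters may be unknown, but for $D\ge2$ not both.

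## 2 ALGORITHM

Let $X$ consist of $n\ge2$ i.i.d. points with law $P$ and density $f$ on $\mathbb R^D$. We observe a multiset $X'$ obtained from $X$ by deleting at most $\ell$ points and inserting at most $\ell$ points. These choices may depend on $X$ and $f$. We call any such $X'$ *admissible* and put $E:=\ell/n$.

We write $B(x,r)$ for the closed ball, $A\oplus r:=\{x:d(x,A)\le r\}$, and $d_H$ for Hausdorff distance. The volume of the unit ball of $\mathbb R^D$ is $v_D$, with $v_0=1$. Points are counted with multiplicity.

Fix a level $\lambda>0$ and $0<\delta<1$. Let $J:=\lceil\log_2n\rceil$ and $a:=\log(2n(J+1)/\delta)$, so that $a\ge1$. For $0\le j\le J$, let $\mathcal Q_j$ be the partition of $\mathbb R^D$ into half-open dyadic cubes of side $2^{-j}$. Give each such cube the capacity
$$k_j:=\left\lceil m_j+\sqrt{2am_j}+a\right\rceil,\qquad m_j:=n\lambda2^{-jD}.$$

**Definition 1 (Excess).** *A finite multiset $S$ is sparse if $|S\cap Q|\le k_j$ for all $0\le j\le J$ and $Q\in\mathcal Q_j$. The excess $\nu(S)$ is the least number of points whose removal makes $S$ sparse.*

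**Definition 2 (Excess Radius).** *For $x\in\mathbb R^D$, let*
$$\widehat r(x):=\min\{r\ge0:\nu(X'\cap B(x,r))>\ell\},$$
*with $\widehat r(x)=\infty$ if $\nu(X')\le\ell$.*

If all capacities were zero, $\widehat r$ would be the $(\ell+1)$-NN radius. The capacities make it count only the points that a density below $\lambda$ cannot account for.

**Algorithm 1** Excess DBSCAN

> **Inputs:** $X'$, $n$, $\lambda$, $\ell$, $\delta$, $\widetilde\varepsilon$.
>
> 1. If $\nu(X')\le\ell$, return no clusters. Otherwise compute $\widehat r(x)$ for each $x\in X'$.
> 2. $\widehat\varepsilon:=\max_{x\in X'}\ \min_{y\in X'\cap B(x,\widehat r(x))}\widehat r(y)$.
> 3. $H:=\{y\in X':\widehat r(y)\le\widehat\varepsilon\}$.
> 4. Return the connected components of the graph on $H$ that joins points at distance at most $\widetilde\varepsilon$.

We call the elements of $H$ *core-points*. They do not depend on the linking radius $\widetilde\varepsilon$.

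To compute $\widehat r(x)$, scan $X'$ in order of distance from $x$. Accept a point if the accepted set stays sparse, and reject it otherwise. By Lemma 1 below, $\widehat r(x)$ is the distance to the $(\ell+1)$-st rejected point. Each step touches $J+1$ counters, so the running time is polynomial in $n+\ell$ and $D$.

## 3 ROBUSTNESS

In this section we reduce the accuracy of Algorithm 1 to a bound on the excess radius, and we prove the estimates that will give this bound.

### 3.1 Regularity Assumptions

Let $L_f(\mu):=\{x:f(x)\ge\mu\}$ and $L:=L_f(\lambda)$. We assume throughout that $L\ne\emptyset$. The *clusters* are the connected components of $L$.

**Assumption 1 (Smoothness).** *For some $0<\alpha\le1$ and $C_\alpha>0$, we have $|f(x)-f(y)|\le C_\alpha|x-y|^\alpha$ for all $x,y\in\mathbb R^D$.*

**Assumption 2 (Curvature).** *For some $\beta,C_\beta,w>0$,*
$$L_f(\mu)\subseteq L_f(\mu+C_\beta r^\beta)\oplus r\qquad\text{whenever }\lambda\le\mu<\mu+C_\beta r^\beta\le\lambda+w .$$

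**Remark 1.** These are the assumptions of [10] in the form in which they are used there. Its curvature condition is printed in terms of erosions. However, the proof of its Theorem 1 uses that $f(x)\ge A-C_\beta r^\beta$ implies $x\in L_f(A)\oplus r$, at a level $A$ that varies with the hyperparameters, and its rates come from this implication. We assume the implication directly, and only for levels in $[\lambda,\lambda+w]$. We impose smoothness on all of $\mathbb R^D$, which the uniform $k$-NN bound in [10] also needs. We do not require compact support.

The assumptions have three consequences.

First, $f$ vanishes at infinity, so $L$ is compact and $f$ takes the value $\lambda$. Also $f\ge\|f\|_\infty/2$ on a ball of radius $(\|f\|_\infty/2C_\alpha)^{1/\alpha}$. Hence $\lambda\le\|f\|_\infty\le M_0$ for some $M_0$ depending only on $D,\alpha,C_\alpha$.

Second, $\beta\ge1$. Applying Assumption 2 in $m$ equal steps gives $L\subseteq L_f(\lambda+w)\oplus m(w/mC_\beta)^{1/\beta}$. If $\beta<1$, letting $m\to\infty$ would give $L=L_f(\lambda+w)$, which is false.

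Third, $f$ has no local maximum with value in $[\lambda,\lambda+w)$. If $U$ is a nonempty, relatively open and closed subset of $L$, a maximizer of $f$ on $U$ is a local maximum of $f$. So $U$ contains a ball of radius $(w/C_\alpha)^{1/\alpha}$. It follows that there are finitely many clusters. We write $R>0$ for the least distance between two of them, with $R=\infty$ if there is only one.

Our bounds are expressed through
$$q:=1+\frac{D-1}{\alpha},\qquad\gamma=1+\beta q,\qquad K:=\frac{v_{D-1}C_\beta^{\,q}}{q\,\gamma\,C_\alpha^{\,q-1}},\qquad\rho(E):=\left(\frac EK\right)^{1/\gamma}.$$
Note that $\gamma\ge q+1\ge D+1$.

### 3.2 Supporting Results

We start with deterministic properties of the excess. Part (iii) is the usual greedy property of a laminar matroid.

**Lemma 1.** *Let $S$ be a finite multiset.*

*(i) For any point $y$, $\nu(S)\le\nu(S\cup\{y\})\le\nu(S)+1$.*

*(ii) For each $j$, $\nu(S)\ge\sum_{Q\in\mathcal Q_j}(|S\cap Q|-k_j)_+$.*

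*(iii) The scan of Section 2, applied to $S$ in any order, rejects exactly $\nu(S)$ points.*

*Proof.* Part (i) holds because subsets of sparse sets are sparse. Part (ii) holds because the cubes of $\mathcal Q_j$ are disjoint. For (iii), let $I$ be the accepted set, and call a cube full if $I$ meets its capacity. Every rejected point lies in a full cube, and the maximal full cubes are disjoint. In each of them, no sparse set has more points than $I$. Outside them, $I$ contains all of $S$. So $I$ is a largest sparse subset of $S$. □

The next lemma is the only probabilistic step in the upper bound. Its event depends on neither $\ell$ nor the adversary.

**Lemma 2.** *For any density $f$, with probability at least $1-\delta$ the set $X\setminus L$ is sparse and*
$$|X\cap Q|\ge nP(Q)-\sqrt{2anP(Q)}\qquad\text{for all }0\le j\le J,\ Q\in\mathcal Q_j. \tag{1}$$

*Proof.* Suppose $X\setminus L$ is not sparse. Then for some sample point $x_i$ and some $j$, at least $k_j$ other sample points lie in $Q\setminus L$, where $Q\in\mathcal Q_j$ contains $x_i$. Given $x_i$, this count is binomial with mean at most $m_j$. By Bernstein's inequality it reaches $k_j$ with probability at most $e^{-a}$. A union bound gives $n(J+1)e^{-a}=\delta/2$.

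Inequality (1) is trivial when $P(Q)\le1/n$. At most $n(J+1)$ cubes remain. By Chernoff's bound, each violates (1) with probability at most $e^{-a}$. □

On this event the empirical excess dominates the mass of $f$ above a slightly higher level.

**Lemma 3.** *Suppose that Assumption 1 holds and $a\le n$. Let $\bar h:=(a/n)^{1/(2\alpha+D)}$, let $h$ be the power of two in $[\bar h,2\bar h)$, and put*
$$\eta:=\left(2\sqrt{2M_0}+2+C_\alpha D^{\alpha/2}\right)h^\alpha .$$
*On the event of Lemma 2, for all $x\in\mathbb R^D$ and $r>0$,*
$$\nu\big(X\cap B(x,r+\sqrt Dh)\big)\ge n\int_{B(x,r)}(f-\lambda-\eta)_+ .$$

*Proof.* Since $1/n\le\bar h\le1$, we have $h=2^{-j}$ for some $0\le j\le J$. Also $a\le nh^{D+2\alpha}$. For $Q\in\mathcal Q_j$, inequality (1) and Assumption 1 give
$$
\begin{aligned}
|X\cap Q|-k_j&\ge n\int_Q(f-\lambda)-2\sqrt{2anM_0h^D}-2a\\
&\ge nh^D\Big(\sup_Qf-\lambda-\eta\Big).
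\end{aligned}
$$
Thus $(|X\cap Q|-k_j)_+\ge n\int_Q(f-\lambda-\eta)_+$. The cubes that meet $B(x,r)$ lie inside $B(x,r+\sqrt Dh)$. Sum over them and apply Lemma 1(ii). □

The following geometric estimate is the source of the new exponent. Let $r_0$ be the largest number with $\max\{C_\alpha r_0^\alpha,C_\beta r_0^\beta\}\le w/3$.

**Lemma 4 (Mass of a ridge).** *Suppose that Assumptions 1 and 2 hold. If $\lambda\le\mu\le\lambda+w/3$, $f(x)\ge\mu$ and $0<r\le r_0$, then*
$$\int_{B(x,r)}(f-\mu)_+\ge(3/4)^{(D-1)/2}Kr^\gamma .$$

*Proof.* Fix $0<t\le r$. Let $S_t$ be the sphere of radius $t$ about $x$, and put $u:=C_\beta t^\beta$. We first show that
$$f(y)\ge\mu+u\quad\text{for some }y\in S_t. \tag{2}$$
Let $z$ maximize $f$ on $B(x,t)$. By Assumption 2, $f(z)\ge\mu+u$. If $f(z)<\lambda+w$, then $z$ is not a local maximum, so $z\in S_t$ and we take $y=z$. Otherwise take $y\in S_t$ within distance $t$ of $z$. Then $f(y)\ge\lambda+2w/3\ge\mu+u$. This proves (2).

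Applying both assumptions at a point where $f=\lambda$ shows that $u\le C_\alpha t^\alpha$. So for $0<v<u$, the radius $s:=(v/C_\alpha)^{1/\alpha}$ is at most $t$. On the cap $S_t\cap B(y,s)$ we have $f-\mu\ge u-v$.

The projection of this cap onto the tangent hyperplane at $y$ is a ball of radius $s\sqrt{1-s^2/(4t^2)}\ge\sqrt3s/2$. The cap therefore has area at least $(3/4)^{(D-1)/2}v_{D-1}s^{D-1}$. For $D=1$ the same bound holds with counting measure. Integrating over $v$,
$$\int_{S_t}(f-\mu)_+\ge(3/4)^{(D-1)/2}v_{D-1}\int_0^u\Big(\frac v{C_\alpha}\Big)^{q-1}dv=(3/4)^{(D-1)/2}\gamma Kt^{\gamma-1}.$$
Integrating over $0<t\le r$ completes the proof. □

### 3.3 Guarantees on Core-Points

The excess radius is an upper bound on the distance to $L$, whatever the density and the adversary. This is why the threshold $\widehat\varepsilon$ can be read off the data.

**Theorem 1.** *Let $f$ be any density. On the event of Lemma 2, the following hold for every admissible $X'$.*

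*(i) If $\widehat r(x)<\infty$, then $B(x,\widehat r(x))$ contains a point of $X'\cap L$.*

*(ii) If $\tau:=\sup_{x\in L}\widehat r(x)$ is finite, then $d_H(H,L)\le2\tau$.*

*Proof.* Suppose a ball $B$ contains no point of $X'\cap L$. Removing the inserted points from $X'\cap B$ leaves a subset of $X\setminus L$, which is sparse. Hence $\nu(X'\cap B)\le\ell$. This proves (i).

By (i), each minimum in the definition of $\widehat\varepsilon$ is at most $\tau$, so $\widehat\varepsilon\le\tau$. Every $y\in H$ then satisfies $d(y,L)\le\widehat r(y)\le\tau$.

Conversely, let $x\in L$. By (i) there is $x'\in X'\cap L$ with $|x-x'|\le\tau$. Let $y$ minimize $\widehat r$ on $X'\cap B(x',\widehat r(x'))$. Then $\widehat r(y)\le\widehat\varepsilon$, so $y\in H$. Moreover $|x-y|\le\tau+\widehat r(x')\le2\tau$. □

### 3.4 Guarantees on Clusters

A standard linking argument passes from core-points to clusters.

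**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $d_H(H,L)\le\Delta$, and that $2\Delta\le\widetilde\varepsilon<R-2\Delta$. Then there is a bijection $\sigma$ from the clusters to the sets returned by Algorithm 1 such that $d_H(A,\sigma(A))\le\Delta$ for every cluster $A$.*

*Proof.* Put $\sigma(A):=H\cap(A\oplus\Delta)$. These sets cover $H$. Distinct ones are at distance at least $R-2\Delta>\widetilde\varepsilon$, so no edge joins them. Each point of $A$ is within $\Delta$ of a point of $H$, which then lies in $\sigma(A)$. Hence $d_H(A,\sigma(A))\le\Delta$.

The finitely many nonempty closed sets $A\cap B(y,\Delta)$, $y\in\sigma(A)$, cover the connected set $A$, so their intersection graph is connected. If two of them intersect, their centers are within $2\Delta\le\widetilde\varepsilon$. Thus $\sigma(A)$ is connected in the graph of Algorithm 1. □

## 4 RATES OF CONSISTENCY

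We now prove the main guarantee, and then show that its dependence on $E$ cannot be improved.

### 4.1 E-fraction contamination

**Theorem 3 (Rates under $E$-contamination).** *Suppose that Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $D,\alpha,\beta,C_\alpha,C_\beta,w$, such that the following holds whenever $E\le c$ and $a/n\le c$. With probability at least $1-\delta$, simultaneously for all admissible $X'$,*
$$d_H(H,L)\le\Delta:=3\left(\frac EK\right)^{\frac{\alpha}{\alpha\beta+(D-1)\beta+\alpha}}+C\left(\frac an\right)^{\frac{\alpha}{\beta(2\alpha+D)}}.$$
*If also $2\Delta\le\widetilde\varepsilon<R-2\Delta$, then the sets returned by Algorithm 1 are in bijection with the clusters, and each is within Hausdorff distance $\Delta$ of its cluster.*

*Proof.* Take $h$ and $\eta$ from Lemma 3. Choose $c\le1$ so small that $\eta\le w/3$ and $\frac32\rho(E)<r_0$. We work on the event of Lemma 2.

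Let $x\in L$. By Assumption 2 there is $x'$ with $|x-x'|\le(\eta/C_\beta)^{1/\beta}$ and $f(x')\ge\lambda+\eta$. Take any $r$ with $\frac32\rho(E)<r\le r_0$. Lemma 4 and $\gamma\ge D+1$ give
$$\int_{B(x',r)}(f-\lambda-\eta)_+>\Big(\frac34\Big)^{\frac{D-1}2}\Big(\frac32\Big)^{D+1}E=\frac94\Big(\frac{3\sqrt3}4\Big)^{D-1}E\ge2E .$$
By Lemma 3, the ball $B:=B(x',r+\sqrt Dh)$ has $\nu(X\cap B)>2\ell$. By Lemma 1(i), the deletions lower this by at most $\ell$, and the insertions do not lower it. So $\nu(X'\cap B)>\ell$, and the same holds for any ball containing $B$. Letting $r$ decrease to $\frac32\rho(E)$, we obtain
$$\sup_{x\in L}\widehat r(x)\le\tfrac32\rho(E)+(\eta/C_\beta)^{1/\beta}+\sqrt Dh .$$
Since $h\le1$ and $\alpha\le\beta$, the last two terms are $O(h^{\alpha/\beta})$. Theorems 1 and 2 now give the result. □

**Remark 2.** The contamination exponent is $1/\gamma$, against $1/\gamma_0$ in [10]. For example, when $D=2$, $\alpha=1/2$ and $\beta=1$, the rate improves from $E^{1/5}$ to $E^{1/4}$. When $D=1$ it is $E^{1/(1+\beta)}$ for every $\alpha$, whereas the earlier exponent tends to zero with $\alpha$.

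The choice $\widetilde\varepsilon=1/\log(n/(\ell+a))$ meets the linking condition once $(\ell+a)/n$ is small enough, depending on $f$. With it, the algorithm uses no regularity parameter at all. Since $X$ is itself admissible, the outputs on $X$ and on $X'$ are also in bijection, at Hausdorff distance at most $2\Delta$.

**Remark 3 (Curvature at one level).** If the parameters are known, the same order of error for $H$ is attainable with curvature at the level $\lambda$ alone. Replace Assumption 2 by two conditions: $L_f(\lambda-C_\beta r^\beta)\subseteq L\oplus r$ for all small $r$, and the cluster diameters are bounded away from zero.

Let $\ell\ge1$, $r:=2\rho(E)$ and $\mu:=\lambda-C_\beta r^\beta$. For small $E$, every sphere of radius $t\le r$ about a point of $L$ meets $L$ by connectedness, so (2) holds. Considering a point at distance $t$ from $L$ gives $C_\beta t^\beta\le C_\alpha t^\alpha$, hence $\beta\ge\alpha$ and $\gamma>D$. The rest of the proof of Lemma 4 then gives $\int_{B(x,r)}(f-\mu)_+>2E$ for all $x\in L$.

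Run the algorithm at level $\mu-\eta$ with $\widehat\varepsilon$ replaced by $2\tau_0$, where $\tau_0:=r+\sqrt Dh$. By Lemma 3, $\widehat r\le\tau_0$ on $L$. So each $x\in L$ has a data point $y$ within $\tau_0$, and $\widehat r(y)\le2\tau_0$. Thus $L\subseteq H\oplus\tau_0$. In the other direction, Theorem 1(i) gives $H\subseteq L\oplus\big(2\tau_0+(r^\beta+\eta/C_\beta)^{1/\beta}\big)$.

### 4.2 A matching lower bound

Fix $D$, $0<\alpha\le1\le\beta$, $C_\alpha$, $C_\beta$ and $\lambda$. A lower bound needs some compatibility between these parameters, since otherwise no density satisfies the assumptions. With $T:=(\lambda/C_\beta)^{1/\beta}$, we require
$$4\beta C_\beta(2T)^{\beta-\alpha}\le C_\alpha,\qquad(1+2^\beta\beta)\,\lambda\,v_D(3T)^D<1. \tag{3}$$
If $\beta>\alpha$, this holds for all small $\lambda$. If $\alpha=\beta=1$, it holds for all small $\lambda$ provided $C_\alpha\ge4C_\beta$.

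Let $\mathcal F$ be the set of compactly supported densities that satisfy Assumptions 1 and 2 with $w=\lambda$ and have exactly one cluster.

**Theorem 4 (Minimax lower bound).** *Suppose that (3) holds. There is $E_0>0$ such that the following holds whenever $0<E=\ell/n\le E_0$. For every set estimator $\widehat L$, there are $f\in\mathcal F$ and an adversary that only inserts points such that*
$$\Pr\left(d_H(\widehat L,L_f(\lambda))\ge\tfrac17\rho(E)\right)\ge\tfrac14 .$$

*Proof.* We compare a radial density with one that has an added ridge.

*Profiles.* Let $0<r\le T/2$ and $\Lambda:=2\beta C_\beta(2T)^{\beta-1}$. On $[-T,T]$ define
$$g(t):=\begin{cases}-C_\beta|t|^\beta,&t\le0,\\ \Lambda t,&t\ge0,\end{cases}\qquad\psi(t):=\begin{cases}\Lambda(t+r),&t\le-r,\\ C_\beta(t+r)^\beta,&t\ge-r.\end{cases}$$
The function $s\mapsto C_\beta s^\beta$ is superadditive and has slope at most $\Lambda/2$ on $[0,2T]$. Hence $g$ and $\psi$ are $\Lambda$-Lipschitz, and each increases by at least $C_\beta s^\beta$ over any interval of length $s$. We also have
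$$\psi-g\le C_\beta r^\beta\ \text{ on }[-T,T],\qquad\psi\le g\ \text{ outside }(-2r,r). \tag{4}$$
The first bound holds on $[-r,0]$ by superadditivity, and $\psi-g$ decreases as $t$ moves away from that interval. For the second, if $t\ge r$ then $\psi(t)\le\frac\Lambda2(t+r)\le g(t)$. If $t\le-2r$ then $\psi(t)\le-\frac\Lambda2|t|\le g(t)$.

*Densities.* For $b\ge2T$, let $t_b(x)$ be $b-|x|$ clipped to $[-T,T]$. Let $p(x)$ be the distance from $x$ to the ray $\{se_1:s\ge0\}$. Define
$$F_b:=\lambda+g\circ t_b,\qquad G_b:=\max\left\{F_b,\ \lambda+\psi\circ t_b-\tfrac12C_\alpha p^\alpha\right\}.$$
By (4), both functions vanish outside $B(0,b+T)$ and equal their maximum $(1+2^\beta\beta)\lambda$ on $B(0,b-T)$.

By (3), $g\circ t_b$ and $\psi\circ t_b$ are $\alpha$-Hölder with constant $\Lambda(2T)^{1-\alpha}\le C_\alpha/2$. So $F_b$ and $G_b$ satisfy Assumption 1.

Moving toward the origin does not increase $p$. A radial move of length $s$ toward the origin, within the annulus $b-T\le|x|\le b+T$, therefore raises both functions by at least $C_\beta s^\beta$. This gives Assumption 2 and shows that the level-sets are star-shaped, hence connected.

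By (3), both integrals are below one at $b=2T$. They are continuous in $b$ and tend to infinity. So there are $2T<b_1\le b_0$ for which $f_0:=F_{b_0}$ and $f_1:=G_{b_1}$ are densities, and both belong to $\mathcal F$.

*Total variation.* Since $F_{b_1}\le F_{b_0}$,
$$\mathrm{TV}(f_0,f_1)=\int(f_1-f_0)_+\le M:=\int(G_{b_1}-F_{b_1}).$$
By (4), the last integrand is at most $(C_\beta r^\beta-\frac12C_\alpha p^\alpha)_+$, and it vanishes off the shell $b_1-r<|x|<b_1+2r$. For small $r$ its support lies in a thin tube around the ray, and meets each line parallel to the ray in length at most $4r$. Therefore
$$M\le4r\int_{\mathbb R^{D-1}}\left(C_\beta r^\beta-\tfrac12C_\alpha|z|^\alpha\right)_+dz=2^{q+1}\gamma Kr^\gamma\le K(3r)^\gamma .$$
The last step uses $q+1\le\gamma$ and $\gamma\le(3/2)^\gamma$. We choose $r:=\rho(E)/3$, so that $\mathrm{TV}(f_0,f_1)\le E$.

*Separation.* We also have $M=\int(F_{b_0}-F_{b_1})$. At each level in $(0,\lambda]$, the level-sets of these two functions are concentric balls whose radii exceed $T$ and differ by $b_0-b_1$. Hence $M\ge\lambda Dv_DT^{D-1}(b_0-b_1)$, and $b_0-b_1=O(r^\gamma)=o(r)$.

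Now $L_{f_0}(\lambda)=B(0,b_0)$, while $L_{f_1}(\lambda)$ contains $(b_1+r)e_1$. For small $E$, then,
$$d_H(L_{f_0}(\lambda),L_{f_1}(\lambda))\ge\tfrac67r=\tfrac27\rho(E). \tag{5}$$

*The adversary.* Couple samples from $f_0$ and $f_1$ using an independent maximal coupling at each index. The number of indices at which they differ is stochastically dominated by $\mathrm{Bin}(n,\ell/n)$, whose median is $\ell$ [11]. So with probability at least $1/2$ they differ in at most $\ell$ places.

Under either density, the adversary draws the other sample from its conditional law. If the two differ in at most $\ell$ places, it inserts the differing points of the other sample. With probability at least $1/2$, the estimator then sees the same multiset under both densities. By (5), its output on that event is at distance at least $\rho(E)/7$ from one of the two level-sets. The two error probabilities thus sum to at least $1/2$. □

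For small fixed $E$ and $n\to\infty$, Theorems 3 and 4 place the minimax error over $\mathcal F$ between $\rho(E)/7$ and $3\rho(E)+o(1)$, at any confidence level above $3/4$. The radial growth of $f_0$ and $f_1$ holds at every positive level below their maximum. So the lower bound persists if curvature is imposed at all these levels, for erosions as well as dilations.

**Remark 4 (Optimality at each density).** Let $\widetilde r(x)$ be any statistic that bounds the distance from $x$ to the level-set with probability $1-\delta$, for every density and adversary. If $\int_{B(x,r)}(f-\lambda)_+<E$, then on a clean sample from $f$ we have $\widetilde r(x)\ge r$ with probability at least $1/2-\delta$.

To see this, truncate $f$ slightly below $\lambda$ on $B(x,r)$ and move the removed mass outside the ball. The new density is within total variation $E$ of $f$, and its level-set misses the ball. By the coupling above, replacing at most $\ell$ points turns its sample into the clean sample from $f$ with probability at least $1/2$.

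By comparison, Lemma 3 gives $\widehat r(x)\le r+\sqrt Dh$ on a clean sample as soon as $\int_{B(x,r)}(f-\lambda-\eta)_+>E$, and both $h$ and $\eta$ vanish as $n\to\infty$.

### 4.3 The rate of Robust DBSCAN

With hyperparameters $k$ and $\varepsilon\le\widetilde\varepsilon$, the union of the clusters returned by Robust DBSCAN is
$$H_{k,\varepsilon}:=\{x\in X':|X'\cap B(x,\varepsilon)|\ge k\}.$$
The tuning in [10] has $\varepsilon\to0$ as $E\to0$. The next result shows that no such tuning reaches the minimax rate, even if it is chosen with knowledge of $f$ and the data.

**Theorem 5.** *Suppose that $D\ge2$, $\beta>\alpha$ and (3) holds. There are $f\in\mathcal F$ and $c_0,\varepsilon_0>0$ such that, for each sufficiently small fixed $E>0$, an adversary inserting $\lfloor En\rfloor$ points achieves*
$$\inf_{k\ge1,\ 0<\varepsilon\le\varepsilon_0}d_H(H_{k,\varepsilon},L)\ge c_0E^{1/\gamma_0}$$
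*with probability tending to one as $n\to\infty$.*

*Proof.* Take $f=f_1$ from the preceding construction with $r=T/2$. Write $b=b_1$ and $z=(b+r)e_1\in L$. Near $z$ the second term in the definition of $G_b$ is the larger. So for small $\varepsilon_0$,
$$f(x)\le\lambda+C_\beta|x-z|^\beta-\tfrac12C_\alpha p(x)^\alpha\qquad\text{on }B(z,2\varepsilon_0).$$
Near $-be_1$ we have $f=F_b$, by (3) and (4). Decreasing $\varepsilon_0$ if necessary, for $s\le\varepsilon_0$ the point $y_0:=-(b+s)e_1$ is at distance $s$ from $L$. Also $f\ge\lambda-C_\beta(s+\varepsilon)^\beta$ on $B(y_0,\varepsilon)$.

Since $D\ge2$, the function $p$ exceeds a fixed multiple of $\varepsilon$ on at least half of any ball of radius $\varepsilon$. The average of $\frac12C_\alpha p^\alpha$ over such a ball is therefore at least $2c_1\varepsilon^\alpha$, for some $c_1>0$. Decrease $\varepsilon_0$ further so that $2^\beta C_\beta\varepsilon_0^{\beta-\alpha}\le c_1$. For all $y\in B(z,s)$ and $\varepsilon\le\varepsilon_0$,
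$$
\begin{aligned}
P(B(y,\varepsilon))-P(B(y_0,\varepsilon))&\le v_D\varepsilon^D\left(2C_\beta(s+\varepsilon)^\beta-2c_1\varepsilon^\alpha\right)\\
&\le v_D\varepsilon^D\left(2^\beta C_\beta s^\beta-c_1\varepsilon^\alpha\right)\le C_1s^{\gamma_0}.
\end{aligned}
$$
The last step holds because the bracket is positive only when $\varepsilon=O(s^{\beta/\alpha})$. Choose $s:=(E/2C_1)^{1/\gamma_0}$, so that the bound equals $E/2$, and insert $\lfloor En\rfloor$ copies of $y_0$.

Balls form a VC class, so their empirical masses under $X$ converge uniformly to their probabilities. With probability tending to one, therefore,
$$|X'\cap B(y_0,\varepsilon)|\ge|X'\cap B(y,\varepsilon)|\qquad\text{for all }y\in B(z,s),\ \varepsilon\le\varepsilon_0 .$$
For each $k$ and $\varepsilon$, either $y_0\in H_{k,\varepsilon}$ or $H_{k,\varepsilon}$ misses $B(z,s)$. In both cases the Hausdorff distance is at least $s$. □

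### 4.4 Unknown contamination

Algorithm 1 needs an upper bound $\ell$ but no regularity parameters. Lepski's method [12] reverses these requirements. Write $H_m$ and $\Delta_m$ for the core-points and the bound of Theorem 3 when the algorithm is run with $m$ in place of $\ell$.

**Corollary 1.** *In the setting of Theorem 3, let $\widehat\ell$ be the least integer in $[0,cn]$ such that $d_H(H_{\widehat\ell},H_m)\le2\Delta_m$ for all integers $\widehat\ell\le m\le cn$. With probability at least $1-\delta$, $d_H(H_{\widehat\ell},L)\le3\Delta_\ell$.*

*Proof.* On the event of Lemma 2, the bound of Theorem 3 holds for every $m$ with $\ell\le m\le cn$. So $\ell$ passes the test, and $\widehat\ell\le\ell$. Then $d_H(H_{\widehat\ell},L)\le d_H(H_{\widehat\ell},H_\ell)+\Delta_\ell\le3\Delta_\ell$. □

**Remark 5.** For $D\ge2$, one cannot adapt to both $E$ and $\alpha$. Let $\alpha'<\alpha$, with corresponding exponent $\gamma'>\gamma$. Suppose an estimator that is not given $E$ is consistent on clean samples from every density satisfying the assumptions with smoothness $\alpha'$.

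Build $f_1$ as in Theorem 4 with $\alpha'$ and a Hölder constant large enough for (3). The density $f_0$ is unchanged. By the coupling, replacing at most $\lceil En\rceil$ points turns a sample from $f_0$ into a clean sample from $f_1$ with probability at least $1/2$. By (5), the error at $f_0$ is then at least of order $E^{1/\gamma'}$ with probability $1/2-o(1)$. This is polynomially larger than $E^{1/\gamma}$.

## 5 RELATED WORKS

The closest work is [10], from which we take the problem, the regularity conditions and the use of a separate linking radius. Its theory treats insertions, gives upper bounds only, and uses $\alpha$ in its best tuning. For clean data, Hausdorff rates were established by Tsybakov [18] and by Singh, Scott and Nowak [17] under conditions on the shape of the level-set, which exclude the thin ridges that matter here. DBSCAN was analyzed on clean data in [9, 20].

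Liu and Gao [13] found the minimax rate for estimating a univariate density at a point under Huber contamination. Its contamination term is $E^{\alpha/(\alpha+1)}$, and the rate in [10] is the $1/\beta$-th power of the $D$-dimensional analogue. Theorem 3 shows that clusters can be recovered more accurately than this pointwise bound suggests. Remark 5 follows their argument against joint adaptation. The reduction of contamination lower bounds to pairs of distributions close in total variation is standard; see [3].

Algorithm 1 draws on several earlier ideas. The mass of a density above a level is the excess mass of Müller and Sawitzki [14] and Polonik [15]. The radius at which a ball captures a prescribed mass underlies the distance to a measure [2]. Assumption-free one-sided bounds on density functionals go back to Donoho [5], and simultaneous tests over scales appear in [6]. The new elements here are the radius defined by local excess mass, the rule for thresholding it, and the ridge estimate with its matching construction.

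Other robustness results concern different targets or losses. These include the topology of a support [19], central sets defined by half-mass radii [4], and interleavings of multiparameter filtrations [1, 16]. They do not address the minimax Hausdorff error for clusters at a fixed density level.

## 6 CONCLUSION

Under the smoothness and curvature conditions used in [10], the minimax cost of $E$-fraction contamination is of order $E^{\alpha/(\alpha\beta+(D-1)\beta+\alpha)}$. We identified it up to an absolute factor, and Excess DBSCAN attains it without knowing the regularity of the density. Our optimality claims concern the contamination term only; we do not claim that the sampling term in Theorem 3 is sharp. The exact leading constant and an empirical evaluation of the procedure are left open.
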